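\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Linear Separators and CSP-SAT]{Linear Separators for Hypergraphs and CSP-SAT with Nearly Logarithmic Variable Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $m$-variable $(d,k)$-CSP, given by truth tables, in which a variable appears in at most $r$ constraints on average, and let $\ell=\log(m/k)\ge 2$. We solve CSP-SAT, \#CSP-SAT and Max-CSP-SAT on such instances deterministically, in polynomial space and in time $d^{O(m\sqrt{r/\ell}\,\log^3\ell)}$ times a polynomial in the input size. For every domain size $d$ this is $d^{o(m)}$ as long as $r=o(\ell/\log^6\ell)$. Kouck\'y, R\"odl and Talebanfard obtained $d^{(1-\epsilon_r)m}$ for fixed $r$ and $k=o(\sqrt m)$. The best bound to come out of the recent refutation of ETH is $d^{O(mr/\sqrt\ell)}$, which is subexponential only for $r=o(\sqrt\ell)$. Our bound is the smaller one once $r\gg\log^6\ell$. It follows from a separator theorem for hypergraphs of small vertex degree, in which low-rank corrections along a curve of matrices take the place of deleted edges.
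\end{abstract}

\maketitle

\section{Introduction}

A $(d,k)$-CSP consists of $m$ variables over a domain of size $d$ and of constraints, each of which is a truth table on at most $k$ variables. Trying all $d^m$ assignments decides whether the constraints can be satisfied together. An algorithm that needs only time $d^{(1-\epsilon)m}$ is said to have \emph{savings} $\epsilon$. The new hyperclique algorithms \cite{ALPPW,CIMY,Fis} give savings that depend only on $k$. This paper is about savings that survive when both $d$ and $k$ are large.

Such savings are known when the \emph{frequency} of a variable, the number of constraints containing it, is small. Following work on sparse Boolean instances \cite{Wah,CS}, Kouck\'y, R\"odl and Talebanfard \cite{KRT} solved instances with fixed frequency $r$ and $k=o(\sqrt m)$ in time $d^{(1-\epsilon_r)m+o(m)}$, where $\epsilon_r=(1-2^{-1/r})^r$. Their algorithm branches on a balanced separator of a hypergraph whose vertices are the constraints and whose edges are the variables.

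Much more has been known since the Exponential Time Hypothesis (ETH) was refuted in October 2026 \cite{Ope,Cla}; see also \cite{MP}. Extending \cite{Cla}, Gaspers \cite[Theorem 27]{Gas} counts the solutions of a CSP with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations in polynomial space. Here $B$ is the largest logarithm of a table size and $L$ is the sum of these logarithms. Writing
\[
\ell:=\log(m/k),
\]
this gives time $d^{O(mr/\sqrt\ell)}$ for average frequency $r$, the best bound we know of. It charges for every occurrence of every variable, so it stops beating exhaustive search when $r$ is about $\sqrt\ell$.

\begin{qu}
Can CSPs with frequency far above $\sqrt\ell$ be solved in time $d^{o(m)}$, whatever the domain size?
\end{qu}

We show that they can. Up to a factor polylogarithmic in $\ell$, the cost of a variable grows only with the square root of its frequency.

\begin{thm}[Main result, informally stated]\label{thm:intro}
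Let $m\ge4k$. The solutions of an $m$-variable $(d,k)$-CSP $\Psi$ with average frequency at most $r$ can be counted deterministically, in polynomial space and in time
\[
|\Psi|^{O(1)}\,d^{\,O\left(m\sqrt{r/\ell}\;\log^3\ell\right)}.
\]
The implied constants are absolute.
\end{thm}

For $k\le m^{1-\delta}$ with fixed $\delta>0$, which includes the arities treated in \cite{KRT}, the range of frequencies with a $d^{o(m)}$ algorithm grows from $o(\sqrt{\log m})$ to $o(\log m/(\log\log m)^6)$. There is also a gain for large constant $r$. We reach time $|\Psi|^{O(1)}d^{m/2}$ for arities up to $2^{-O(r\log^6r)}m$, whereas the bound of \cite{Gas} needs $k\le 2^{-\Omega(r^2)}m$. We do not improve on \cite{Gas} when $r=O(\log^6\ell)$, and in particular not when $r$ stays fixed and $\ell\to\infty$.

Ordinary separators cannot give such a result, since even for $r=2$ they may need a constant fraction of the edges \cite{KRT}. We work instead with the matrix $A_H$ that copies the value of each edge of a hypergraph $H$ to the vertices of that edge. Deleting a separator makes $A_H$ block diagonal. A \emph{linear separator} is a polynomial curve of matrices that starts at $A_H$ and passes through many matrices that are block diagonal up to a correction of low rank. The number of solutions extends to a polynomial along the curve. Its first Taylor coefficients are cheap to compute at each of the special points, and with enough points they determine the polynomial.

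\begin{thm}[Linear separator theorem, informally stated]
Let $H$ have $m$ edges of average size at most $r$ and maximum vertex degree $k$. Let $0<\eta\le1/2$, and let $\widetilde O$ hide powers of $\log(r/\eta)$. If $\log(m/k)$ exceeds a threshold of order $\widetilde O(r/\eta^2)$, then $A_H$ lies on a curve of degree at most $\Delta=\widetilde O(1/\eta)$ with $r\Delta/\eta$ special points. At each of them the blocks have at most $\eta m$ edges and the correction has rank at most $\eta m$.
\end{thm}

The important feature is that the degree depends only polylogarithmically on $r$. Deforming one copy of each variable with degree $\Delta$ costs rank about $m/\Delta$, so deforming $r$ copies separately costs about $rm/\Delta$. We make all copies share one correction. We also show that degree $\Omega(1/\eta)$ is necessary.

\bigskip
\noindent{\bf Where the ideas come from.}
Deforming the inputs of multilinear extensions, correcting in low rank and applying Hermite interpolation is the method of OpenAI's refutation of ETH \cite{Ope}; see the accounts in \cite[Remark 9]{Gas} and \cite[Section 4.1]{GJ}. Section~\ref{sec:alg} is a version of that method. Lemma~\ref{lem:shift} for a single translation is a version of its deformation of bit flips. Interpolation from derivatives along a curve was used earlier for private information retrieval \cite{WY}.

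Our contribution is the shared correction, which takes two steps. First, all translations in a subspace can be deformed together, at a cost governed by its dimension. Second, an arbitrary hypergraph can be reduced to one whose edges are affine subspaces of dimension $O(\log(r/\eta))$. The second step is a coded caching scheme in the sense of \cite{MN}, where subspaces have been used before \cite{CKSB}. It is decoded with a low-rank matrix, as in index coding \cite{BBJK}. The matrix is of Frankl--Wilson type \cite{FW}, and as in \cite{Alo,LS} we use two fields of different characteristic. We prove everything we need from these sources.

\bigskip
\noindent{\bf Homomorphisms and branching programs.}
Section~\ref{sec:app} gives one application with a large domain and one with large arity. Homomorphisms from a graph with $m$ vertices and $o(m\log m/(\log\log m)^6)$ edges to any $d$-vertex graph can be counted in time $d^{o(m)}$. The inputs accepted by an oblivious branching program on $m$ variables, of length $o(m\log m/(\log\log m)^6)$ and width at most $2^{m^{1-\delta}}$ for fixed $\delta>0$, can be counted in time $2^{o(m)}$.

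\section{Preliminaries}

Logarithms are binary, and $d\ge2$, $r\ge2$ and $k\ge1$ are integers. We write $[z^\alpha]R$ for the coefficient of the monomial $z^\alpha$ in $R$. For integers $0\le a\le a'$ and $0\le j\le j'$, where $0<j'\le a'$ are reals, we have the standard bound
\begin{equation}\label{eq:binom}
\sum_{i\le j}\binom ai\le(\mathrm{e}a'/j')^{j'}.
\end{equation}

A hypergraph $H=(V,E)$ may have repeated or empty edges. As in \cite{KRT}, a \emph{balanced separator} is a set of edges whose deletion leaves at most $|E|/2$ edges in each component. The set of \emph{incidences} of $H$ is $I=\{(v,e):v\in e\in E\}$. The matrix $A_H\in\{0,1\}^{I\times E}$ is defined by $(A_Hx)_{(v,e)}=x_e$.

In a \emph{weighted} $(d,k)$-CSP $\Psi$ the table entries are integers written in binary. Its \emph{value} is the sum, over all assignments, of the product of the selected entries. For tables with entries $0$ and $1$ this is the number of solutions. We denote the input length by $|\Psi|$ and assume $|\Psi|\ge m+d$. The hypergraph $H_\Psi$ has a vertex for each constraint. For each variable it has an edge, consisting of the constraints that contain the variable. Thus $H_\Psi$ has $m$ edges and vertex degrees at most $k$, and average frequency at most $r$ means $|I|\le rm$.

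\section{Linear Separator Theorem}\label{sec:sep}

We begin with the object that replaces a balanced separator.

\begin{defi}
A \emph{split} of $H=(V,E)$ is a coloring $\pi$ of $V\cup E$. Its \emph{width} is the largest number of edges of one color. A matrix $B\in\Q^{I\times E}$ \emph{respects} $\pi$ if $B_{(v,e),f}=0$ whenever $\pi(v)\ne\pi(f)$.

A \emph{linear separator} of size $\rho$, width $w$, degree $\Delta$ and length $h$ consists of
\begin{enumerate}
\item a matrix $A(\lambda)\in\Q[\lambda]^{I\times E}$ with entries of degree at most $\Delta$ and with $A(0)=A_H$;
\item for each $a\in[h]$, a split $\pi_a$ of width at most $w$ and a matrix $B_a$ that respects $\pi_a$ and satisfies $\rank(A(a)-B_a)\le\rho$.
\end{enumerate}
\end{defi}

A balanced separator $R$ gives an example of size $|R|$ and degree $0$. Color by components, give each edge of $R$ its own color, and obtain $B_a$ from $A_H$ by setting the columns in $R$ to zero.

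The construction needs three lemmas, which share the following notation. Let $t$ and $h$ be positive integers and put
\[
s=2t+1,\qquad b=3s,\qquad G=(\ftwo^{\,t})^h,\qquad n=|G|=2^{th}.
\]
An element $u\in G$ is a \emph{position}, and $u_1,\dots,u_h\in\ftwo^{\,t}$ are its \emph{blocks}. A \emph{type} is a tuple $\theta\in G^{b-1}$. Its affine span $\aff(\theta)\subseteq G$ consists of the sums of an odd number of its entries. Throughout, $H$ has $m$ edges, at most $rm$ incidences and vertex degrees at most $k$, and
\begin{equation}\label{eq:large}
m/k\ge n^{2b}.
\end{equation}

The first lemma spreads $H$ evenly over positions and types.

\begin{lem}\label{lem:place}
In polynomial time we can find maps $\varphi:V\to G$ and $\tau:E\to G^{b-1}$ with the following property. Let $E_u$ be the set of edges that contain a vertex of $\varphi^{-1}(u)$. For every type $\theta$ and position $u$, at most $3m/n^{b-1}$ edges of $E$ and at most $5rm/n^b$ edges of $E_u$ have type $\theta$.
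\end{lem}

\begin{proof}
Place the vertices one at a time, each at a position whose vertices so far have the least total degree. Every position ends with total degree at most $rm/n+k$, so $|E_u|\le2rm/n$ by \eqref{eq:large}.

Let $K=n^{b-1}$ be the number of types, and choose the types of the edges independently and uniformly. Let $S$ range over the $n+1$ sets $E$ and $E_u$, and let $Y_{S,\theta}$ count the edges of type $\theta$ in $S$. Every term of
\[
\sum_{S,\theta}2^{Y_{S,\theta}}(1+1/K)^{-|S|}
\]
has expectation $1$. The method of conditional expectations therefore finds in polynomial time a map $\tau$ for which the sum is at most $(n+1)K\le2n^b$. For this map,
\[
Y_{S,\theta}\le|S|\log(1+1/K)+\log(2n^b)\le2|S|/K+m/n^b,
\]
because $\log(2n^b)\le n^b\le m/n^b$. Both bounds follow.
\end{proof}

Fix these maps. Think of the value $x_f$ of an edge $f$ as being stored at all positions in $\aff(\tau(f))$. Position $u$ needs the values of the edges in $E_u$, which are usually not stored there. The next lemma says that, on a subspace of small codimension, it can compute them from what it does store.

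\begin{lem}\label{lem:code}
In polynomial time we can find a subspace $X_1\subseteq\Q^E$ of codimension at most $6\cdot2^{-t}rm$ and rationals $c_{u,e,f}$ such that, for all $u\in G$, $e\in E_u$ and $x\in X_1$,
\begin{equation}\label{eq:decode}
x_e=\sum_{f\,:\,u\in\aff(\tau(f))}c_{u,e,f}\,x_f .
\end{equation}
\end{lem}

\begin{proof}
Let $\calF$ be the family of $s$-element subsets of $[b]$. Define $M\in\Q^{\calF\times\calF}$ by
\[
M_{S,T}=\prod_{j=1}^{t}\frac{|S\cap T|-(2j-1)}{s-(2j-1)}.
\]
Then $M_{S,S}=1$, and $M_{S,T}=0$ if $S\ne T$ and $|S\cap T|$ is odd. Each column is a polynomial of degree at most $t$ in the indicator vector of $S$. Since $b=3s$, we have $\binom b{j+1}\ge2\binom bj$ for $j<s$. Hence
\begin{equation}\label{eq:rank}
\rank M\le\sum_{j\le t}\binom bj\le2^{t+1-s}\binom bs=2^{-t}|\calF|.
\end{equation}

Now view the sets as vectors in $\ftwo^{\,b}$. For $S\in\calF$, the hyperplane $S^\perp$ contains a unit vector, because $S\ne[b]$. Extend this vector to a basis of $S^\perp$ and add it to every basis vector of even weight. This gives a basis $y^S_1,\dots,y^S_{b-1}$ of $S^\perp$ in which all weights are odd. As $|S|$ is odd, $S\notin S^\perp$, so $S,y^S_1,\dots,y^S_{b-1}$ is a basis of $\ftwo^{\,b}$.

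For $z=(z_1,\dots,z_b)\in G^b$ and $y\in\ftwo^{\,b}$ write $z(y)=\sum_jy_jz_j\in G$, and let
\[
\theta_S(z)=\bigl(z(y^S_1),\dots,z(y^S_{b-1})\bigr).
\]
We use two facts.
\begin{enumerate}
\item[(a)] For each $S$, the map $z\mapsto(z(S),\theta_S(z))$ is a bijection from $G^b$ to $G\times G^{b-1}$, since it is a change of basis.
\item[(b)] If $|S\cap T|$ is even, then $z(S)\in\aff(\theta_T(z))$. Indeed $S\in T^\perp$ is a sum of some of the vectors $y^T_j$, and their number is odd because they and $S$ have odd weight.
\end{enumerate}

Let $\mu=\lceil5rm/(n^b|\calF|)\rceil$. A \emph{slot} is a triple $(z,i,S)\in G^b\times[\mu]\times\calF$, and its \emph{label} is $(z(S),\theta_S(z))$. By (a), every pair $(u,\theta)$ labels exactly $\mu|\calF|\ge5rm/n^b$ slots. By Lemma~\ref{lem:place} we can thus put the pairs $(u,e)$ with $e\in E_u$ into distinct slots, so that $(u,e)$ gets a slot with label $(u,\tau(e))$.

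For $x\in\Q^E$ define vectors $\xi^{z,i}\in\Q^\calF$ as follows. If the slot $(z,i,S)$ holds a pair $(u,e)$, then $\xi^{z,i}_S=x_e$. If it is empty, then $\xi^{z,i}_S=0$. Let
\[
X_1=\{x: M\xi^{z,i}=0\text{ for all }z\text{ and }i\}.
\]
By \eqref{eq:rank} its codimension is at most $2^{-t}n^b\mu|\calF|\le2^{-t}(5rm+n^b|\calF|)$. This is at most $6\cdot 2^{-t}rm$, since $|\calF|\le n^b$ and $n^{2b}\le m$.

Finally, let $x\in X_1$ and let $(u,e)$ be in the slot $(z,i,S)$. Row $S$ of $M\xi^{z,i}=0$ reads
\[
x_e=-\sum_{T\,:\,|S\cap T|\text{ even}}M_{S,T}\,\xi^{z,i}_T .
\]
Empty slots contribute nothing to this sum. Every other $\xi^{z,i}_T$ is $x_f$ for an edge $f$ of type $\theta_T(z)$, and $u=z(S)\in\aff(\tau(f))$ by (b). This is \eqref{eq:decode}.
\end{proof}

It remains to deliver each value to an affine subspace of positions. This amounts to applying all translations from a linear subspace. In the next lemma one space $Y$ serves all of them.

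\begin{lem}\label{lem:shift}
Let $\mathbf g=(g_1,\dots,g_\beta)\in G^\beta$ and let $D\ge1$ be an integer. There is a subspace $Y\subseteq\Q^G$ of codimension at most $\beta n/D$ with the following property. For every $g\in\spn(\mathbf g)$ there are a matrix $T_g(\lambda)\in\Q[\lambda]^{G\times G}$ of degree at most $\beta D$ and matrices $T_{g,1},\dots,T_{g,h}\in\Q^{G\times G}$ such that
\begin{enumerate}
\item $(T_g(0)\psi)(u)=\psi(u+g)$ for all $\psi\in\Q^G$ and $u\in G$;
\item $T_g(a)\psi=T_{g,a}\psi$ for all $\psi\in Y$ and $a\in[h]$;
\item $T_{g,a}(u,u')=0$ whenever $u_a\ne u'_a$.
\end{enumerate}
All of these can be computed in time polynomial in $n$, $\beta$ and $D$.
\end{lem}

\begin{proof}
The characters $\chi_y(u)=(-1)^{\langle y,u\rangle}$, $y\in G$, form a basis of $\Q^G$. The matrix with \emph{multiplier} $\omega$ is the one that maps each $\chi_y$ to $\omega(y)\chi_y$. Its $(u,u')$ entry is $\frac1n\sum_y\omega(y)\chi_y(u+u')$. If $\omega(y)$ does not depend on the block $y_a$, then summing over $y_a$ shows that this entry vanishes for $u_a\ne u'_a$. Translation by $g$ has multiplier $y\mapsto\chi_y(g)$.

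For $j\in[\beta]$ and $a\in[h]$, let $\delta_{j,a}(y)\in\{0,1\}$ be the inner product over $\ftwo$ of the $a$th blocks of $y$ and $g_j$, regarded as an integer. Put $W_j(y)=\sum_a\delta_{j,a}(y)$, so that $\chi_y(g_j)=(-1)^{W_j(y)}$. Choose a residue $o_j$ modulo $D$ for which
\[
Q_j=\{y\in G:W_j(y)\equiv o_j\pmod D\}
\]
has at most $n/D$ elements. Let $\underline W_j(y)$ be the largest integer that is at most $W_j(y)$ and congruent to $o_j$ modulo $D$. Let $P$ be the polynomial of degree less than $D$ with $P(i)=(-1)^i$ for $i=0,\dots,D-1$. Define
\[
\omega_j(y,\lambda)=(-1)^{\underline W_j(y)}\;P\Bigl(\sum_{a=1}^h\Bigl(1-\frac\lambda a\Bigr)\delta_{j,a}(y)-\underline W_j(y)\Bigr).
\]
This has degree less than $D$ in $\lambda$. Since $0\le W_j(y)-\underline W_j(y)<D$, we have $\omega_j(y,0)=\chi_y(g_j)$.

Let $y^{(a)}$ be $y$ with its $a$th block replaced by zero. Then $W_j(y^{(a)})$ is $W_j(y)$ or $W_j(y)-1$, so $\underline W_j(y^{(a)})=\underline W_j(y)$ for $y\notin Q_j$. Moreover, the coefficient of $\delta_{j,a}$ vanishes at $\lambda=a$. Therefore
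\begin{equation}\label{eq:forget}
\omega_j(y,a)=\omega_j(y^{(a)},a)\qquad\text{for all }y\notin Q_j\text{ and }a\in[h].
\end{equation}

Let $Y$ be spanned by the $\chi_y$ with $y\notin Q_1\cup\dots\cup Q_\beta$. Its codimension is at most $\beta n/D$. Given $g$, fix $\Gamma\subseteq[\beta]$ with $g=\sum_{j\in\Gamma}g_j$. Let $T_g(\lambda)$ and $T_{g,a}$ have the multipliers
\[
\prod_{j\in\Gamma}\omega_j(y,\lambda)\qquad\text{and}\qquad\prod_{j\in\Gamma}\omega_j(y^{(a)},a),
\]
respectively. The first equals $\chi_y(g)$ at $\lambda=0$, which gives property (1). Equation \eqref{eq:forget} gives property (2). The second does not depend on $y_a$, which gives property (3). The formulas above can be evaluated within the stated time.
\end{proof}

\begin{thm}\label{thm:sep}
There is an absolute constant $C_0$ for which the following holds. Let $1/\eta\ge2$ be an integer. Let $H$ have $m$ edges, at most $rm$ incidences and vertex degrees at most $k$, where
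\[
\log(m/k)\ge C_0\,r\eta^{-2}\log^4(r/\eta).
\]
Then $H$ has a linear separator of size $\eta m$, width $\eta m$, degree $\Delta=O(\eta^{-1}\log^2(r/\eta))$ and length $h=r\Delta/\eta$. It can be found deterministically in polynomial time.
\end{thm}

\begin{proof}
Set $t=\lceil\log(r/\eta)\rceil+4$, which determines $s$ and $b$, and let
\[
D=6b/\eta,\qquad\Delta=bD,\qquad h=r\Delta/\eta.
\]
Then $\log n^{2b}=2bth=12\,r\eta^{-2}b^3t$, so \eqref{eq:large} holds if $C_0$ is large enough. Apply Lemmas~\ref{lem:place} and~\ref{lem:code}. By the choice of $t$, the codimension of $X_1$ is at most $\eta m/2$.

We describe a type $\theta$ by its first entry $p\in G$ and the tuple $\mathbf g\in G^{b-2}$ obtained by adding $p$ to the other entries. Then $\aff(\theta)=p+\spn(\mathbf g)$. We call $p$ the \emph{home} of every edge of this type. The split $\pi_a$ colors a vertex $v$ by the $a$th block of $\varphi(v)$, and an edge by the $a$th block of its home. The edges of one color belong to $2^{-t}n^{b-1}$ types, so the width is at most $3\cdot2^{-t}m\le\eta m$.

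Number the edges of each type, using numbers up to $\nu=\lfloor3m/n^{b-1}\rfloor$. For $x\in\Q^E$, $\mathbf g\in G^{b-2}$ and $i\in[\nu]$, define $x^{\mathbf g,i}\in\Q^G$ as follows. If $f$ is the $i$th edge of type $(p,\mathbf g)$, then $x^{\mathbf g,i}(p)=x_f$. If there is no such edge, then $x^{\mathbf g,i}(p)=0$. Apply Lemma~\ref{lem:shift} to each $\mathbf g$, and mark the resulting objects with a superscript $\mathbf g$. The space
\[
X_2=\{x:x^{\mathbf g,i}\in Y^{\mathbf g}\text{ for all }\mathbf g\text{ and }i\}
\]
has codimension at most $n^{b-2}\nu\cdot bn/D\le3bm/D=\eta m/2$.

Suppose that $f$ is the $i$th edge of type $(p,\mathbf g)$ and that $u\in\aff(\tau(f))$. Then $u+p\in\spn(\mathbf g)$, and we define two linear forms in $x$:
\[
L_{u,f}(\lambda;x)=\bigl(T^{\mathbf g}_{u+p}(\lambda)\,x^{\mathbf g,i}\bigr)(u),\qquad
L^a_{u,f}(x)=\bigl(T^{\mathbf g}_{u+p,a}\,x^{\mathbf g,i}\bigr)(u).
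\]
By Lemma~\ref{lem:shift}, we have $L_{u,f}(0;x)=x_f$ for all $x$, and $L_{u,f}(a;x)=L^a_{u,f}(x)$ for $x\in X_2$. Furthermore $L^a_{u,f}$ involves only edges whose color under $\pi_a$ is $u_a$.

Define matrices $A'(\lambda)$ and $B_a$ row by row. For an incidence $(v,e)$ let $u=\varphi(v)$, so that $e\in E_u$, and put
\[
(A'(\lambda)x)_{(v,e)}=\sum_fc_{u,e,f}\,L_{u,f}(\lambda;x),\qquad
(B_ax)_{(v,e)}=\sum_fc_{u,e,f}\,L^a_{u,f}(x),
\]
where $f$ ranges as in \eqref{eq:decode}. Then $A'(\lambda)$ has degree at most $\Delta$, and $B_a$ respects $\pi_a$. Also $A'(0)$ agrees with $A_H$ on $X_1$, and $A'(a)$ agrees with $B_a$ on $X_2$.

Let $A(\lambda)=A'(\lambda)+A_H-A'(0)$. Then $A(0)=A_H$. The matrix $A(a)-B_a$ vanishes on $X_1\cap X_2$, so its rank is at most $\eta m$. By \eqref{eq:large} the numbers $n^b$, $r$, $D$ and $h$ are at most $m$, so the whole construction takes polynomial time.
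\end{proof}

The degree in Theorem~\ref{thm:sep} is close to optimal. The reason is that a linear separator of much smaller degree can be turned into an ordinary one.

\begin{thm}\label{thm:lower}
Let $0<\eta\le1$ and $\Delta\ge1$. Suppose that a simple graph with $m$ edges has a linear separator of size $\eta m$, width $m/2$, degree $\Delta$ and length $h\ge\Delta/\eta$. Then it has a balanced separator with $O(m\sqrt{\eta\Delta})$ edges.
\end{thm}

\begin{proof}
By discarding splits we may assume that $h=\lceil\Delta/\eta\rceil$. An \emph{orientation} $o$ selects an endpoint $o(e)$ of every edge. Let $m_{a,c}$ count the edges with $\pi_a(e)=c$, and let $m^o_{a,c}$ count those with $\pi_a(o(e))=c$. Put $\partial_a(o)=\sum_c|m^o_{a,c}-m_{a,c}|$.

The rows $(o(e),e)$ of $A(\lambda)$ form a square matrix which is the identity at $\lambda=0$. Its determinant is therefore a nonzero polynomial of degree at most $m\Delta$. The same rows of $B_a$ have rank at most $\sum_c\min(m^o_{a,c},m_{a,c})=m-\partial_a(o)/2$. So at $\lambda=a$ the square matrix has corank at least $\partial_a(o)/2-\eta m$, and its determinant vanishes there to at least this order. Counting roots gives, for every $o$,
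\begin{equation}\label{eq:roots}
\sum_a\partial_a(o)\le2(m\Delta+h\eta m)\le4h\eta m.
\end{equation}

Choose independent uniform signs $\varsigma_{a,c}$ and let $\kappa(v)=\sum_a\varsigma_{a,\pi_a(v)}$. Let $o$ select an endpoint with the larger value of $\kappa$, and let $o'$ select the other endpoint. By \eqref{eq:roots},
\[
\sum_{uv\in E}|\kappa(u)-\kappa(v)|=\sum_{a,c}\varsigma_{a,c}\bigl(m^o_{a,c}-m^{o'}_{a,c}\bigr)\le8h\eta m.
\]
Let $R_a$ be the set of edges whose endpoints have different colors under $\pi_a$. If $uv$ lies in $j$ of these sets, then $\kappa(u)-\kappa(v)$ is a sum of $2j$ independent signs. Its expected absolute value is $\Omega(\sqrt j)$ by Khintchine's inequality, and $\sqrt j\ge j/\sqrt h$. Taking expectations yields $\sum_a|R_a|=O(h^{3/2}\eta m)$.

Now fix any orientation $o$. Once $R_a$ is deleted, all vertices in a component have the same color. At most $m^o_{a,c}\le m/2+|m^o_{a,c}-m_{a,c}|$ edges have both endpoints of color $c$. Deleting at most $\partial_a(o)$ further edges thus gives a balanced separator. Its average size over $a$ is $O(\sqrt h\,\eta m)+4\eta m=O(m\sqrt{\eta\Delta})$.
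\end{proof}

\noindent{\bf Remark. }Every balanced separator of a cubic expander has $\Omega(m)$ edges. For such graphs, size and width $\eta m$ together with $h\ge r\Delta/\eta$ and $\Delta\ge1$ force $\Delta=\Omega(1/\eta)$ and $h=\Omega(r/\eta^2)$. Adding $r-2$ new vertices to each edge gives $r$-uniform examples, since deleting the new rows preserves a linear separator. So the degree and length in Theorem~\ref{thm:sep} are optimal up to a factor $O(\log^2(r/\eta))$. We do not show that its hypothesis on $m/k$ is necessary.

\section{A CSP-SAT Algorithm}\label{sec:alg}

We first consider a weighted CSP $\Psi$ with Boolean variables. Let $H=H_\Psi=(V,E)$ and $N=|I|$. Introduce an indeterminate $y_{(v,e)}$ for each incidence. Let $F_v$ be the multilinear polynomial in the $y_{(v,e)}$, $e\ni v$, that agrees with the table of $v$ on Boolean inputs. It can be evaluated with a number of operations polynomial in the size of the table. Different vertices use different indeterminates, so $F=\prod_vF_v$ is multilinear and has degree at most $N$. For a matrix $B$ with rows $I$ and columns $E$, put
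\[
Z(B)=\sum_{x\in\{0,1\}^E}F(Bx).
\]
The value of $\Psi$ is $Z(A_H)$.

\begin{prop}\label{prop:low}
Suppose we are given $\Psi$, a split $\pi$ of width at most $w$, a matrix $B$ that respects $\pi$, and a rational matrix $B'$ with $\rank(B'-B)=\rho$. Then $Z(B')$ can be computed in polynomial space, and in time $2^w\binom{N+\rho}{\rho}^3$ times a polynomial in the length of these data.
\end{prop}

\begin{proof}
By Gaussian elimination write $B'-B=UW$ with $U\in\Q^{I\times\rho}$ and $W\in\Q^{\rho\times E}$. For vectors $\mu\le\alpha$ in $\mathbb Z_{\ge0}^\rho$ let $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\gamma_{\alpha,\mu}=\prod_i(-1)^{\alpha_i-\mu_i}\binom{\alpha_i}{\mu_i}$. Every homogeneous polynomial $R(z_1,\dots,z_\rho)$ of degree $|\alpha|$ satisfies
\begin{equation}\label{eq:diff}
\sum_{\mu\le\alpha}\gamma_{\alpha,\mu}R(\mu)=\alpha!\,[z^\alpha]R.
\end{equation}
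Indeed, the left side takes $\alpha_i$ finite differences in each $z_i$. This sends $z^\alpha$ to $\alpha!$. It annihilates every other monomial of degree $|\alpha|$, since such a monomial has degree less than $\alpha_i$ in some $z_i$.

Fix $x$ and let $\sigma$ and $\zeta$ be formal variables. Apply \eqref{eq:diff} to the homogeneous part of degree $|\alpha|$ of $F(Bx+Uz)$, and to $\langle z,Wx\rangle^{|\alpha|}/|\alpha|!$. We get
\begin{align*}
[z^\alpha]F(Bx+Uz)&=\frac1{\alpha!}\sum_{\mu\le\alpha}\gamma_{\alpha,\mu}\,[\sigma^{|\alpha|}]F(Bx+\sigma U\mu),\\
(Wx)^\alpha&=\sum_{\nu\le\alpha}\gamma_{\alpha,\nu}\,[\zeta^{|\alpha|}]\exp(\zeta\langle\nu,Wx\rangle).
\end{align*}
The number $F(B'x)$ is the value of $F(Bx+Uz)$ at $z=Wx$. Multiplying the two identities and summing over $\alpha$ and $x$ therefore gives
\[
Z(B')=\sum_{|\alpha|\le N}\ \sum_{\mu,\nu\le\alpha}\frac{\gamma_{\alpha,\mu}\gamma_{\alpha,\nu}}{\alpha!}\,[\sigma^{|\alpha|}\zeta^{|\alpha|}]\sum_{x\in\{0,1\}^E}F(Bx+\sigma U\mu)\exp(\zeta\langle\nu,Wx\rangle).
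\]
There are at most $\binom{N+\rho}\rho^3$ triples $(\alpha,\mu,\nu)$. Fix one of them. Since $B$ respects $\pi$, the factor of $F(Bx+\sigma U\mu)$ belonging to a vertex $v$ depends only on the $x_f$ with $\pi(f)=\pi(v)$. The exponential is a product of one factor for each edge. Hence the inner sum is a product, over the colors, of sums with at most $2^w$ terms each. We evaluate these directly in $\Q[\sigma,\zeta]/(\sigma^{N+1},\zeta^{N+1})$.

If $q$ is a common denominator of the entries of $B$, $U$ and $W$, then $q^{2N}(N!)^2$ is a common denominator of all terms and partial sums. Their numerators also have polynomial length. Accumulating the terms one at a time takes polynomial space.
\end{proof}

Now let a linear separator of $H$ of degree $\Delta$ and length $h$ be given. Put
\[
\Phi(\lambda)=Z(A(\lambda)),\qquad J=\lfloor N\Delta/h\rfloor.
\]
For $a\in[h]$ and $S\subseteq I$, let $A_{a,S}(\lambda)$ be the matrix that takes the rows in $S$ from $A(\lambda)$ and the other rows from $A(a)$. Define
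\begin{equation}\label{eq:jet}
\Phi_a(\lambda)=\sum_{T\subseteq I,\ |T|\le J}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,Z(A_{a,S}(\lambda)).
\end{equation}
The polynomials $\Phi$ and $\Phi_a$ have degree at most $N\Delta$.

\begin{prop}\label{prop:hermite}
$\Phi$ is the unique polynomial of degree less than $h(J+1)$ that is congruent to $\Phi_a$ modulo $(\lambda-a)^{J+1}$ for every $a\in[h]$.
\end{prop}

\begin{proof}
Fix $x$, and let $y=A(a)x$ and $z=(A(\lambda)-A(a))x$. Let $z_S$ be $z$ with the coordinates outside $S$ set to zero, so that $A_{a,S}(\lambda)x=y+z_S$. As $F$ is multilinear, its Taylor expansion reads
\[
F(y+z_S)=\sum_{T\subseteq S}\partial_TF(y)\prod_{i\in T}z_i .
\]
By M\"obius inversion, the term indexed by $T$ equals $\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(y+z_S)$. This term is divisible by $(\lambda-a)^{|T|}$, because each $z_i$ is divisible by $\lambda-a$. Take the expansion with $S=I$, drop the terms with $|T|>J$, and sum over $x$. This proves the congruence. We have $\deg\Phi\le N\Delta<h(J+1)$, and uniqueness follows from the Chinese remainder theorem.
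\end{proof}

The two propositions lead to Algorithm~\ref{alg:count}.

\begin{algorithm}
\caption{$\mathsf{Value}(\Psi,\eta)$, for a weighted CSP $\Psi$ with Boolean variables}\label{alg:count}
\begin{algorithmic}
\State Find a linear separator of $H_\Psi$ by Theorem~\ref{thm:sep}.
\ForAll{$a\in[h]$}
\State Evaluate \eqref{eq:jet} at $\lambda=0,1,\dots,N\Delta$, using Proposition~\ref{prop:low} with $\pi_a$ and $B_a$.
\State Interpolate to obtain $\Phi_a$.
\EndFor
\State Recover $\Phi$ from $\Phi_1,\dots,\Phi_h$ by Proposition~\ref{prop:hermite}.
\State\Return $\Phi(0)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge1$ for which the following holds. Let $1/\epsilon$ be a positive integer. Let $\Psi$ be a weighted $m$-variable $(d,k)$-CSP with average frequency at most $r$, where
\[
\log(m/k)\ge C\,r\epsilon^{-2}\log^6(r/\epsilon).
\]
Then the value of $\Psi$ can be computed deterministically in time $|\Psi|^{O(1)}d^{\epsilon m}$ and space $|\Psi|^{O(1)}$.
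\end{thm}

\begin{proof}
Encode each variable by $j=\lceil\log d\rceil\le2\log d$ bits, and let a table entry be $0$ if it involves an unused code. The number of entries in a table is at most squared. The value is unchanged, except for a factor $2^j/d$ for each variable that lies in no constraint; we divide this out at the end. The new instance has $m'=jm$ variables, arity at most $jk$ and $N\le rm'$ incidences. In particular the ratio $m/k$ is preserved.

Let $\Lambda=\lceil\log(r/\epsilon)\rceil\ge1$ and $\eta=\epsilon/(512\Lambda)$. Then $\log(r/\eta)\le\Lambda+9+\log\Lambda\le10\Lambda$, so the hypothesis of Theorem~\ref{thm:sep} holds if $C$ is large enough. Run Algorithm~\ref{alg:count} on the new instance. By Proposition~\ref{prop:hermite} it returns $\Phi(0)=Z(A_H)$.

Since $h=r\Delta/\eta$, we have $J\le\eta m'$. For $|S|\le J$ and an integer $\lambda$, the matrices $A_{a,S}(\lambda)$ and $A(a)$ differ in at most $J$ rows. Thus $\rank(A_{a,S}(\lambda)-B_a)\le2\eta m'$. By \eqref{eq:binom} and $(r+2\eta)/(2\eta)\le r/\eta$, each use of Proposition~\ref{prop:low} takes time $2^{\eta m'}(\mathrm{e}r/\eta)^{6\eta m'}$ up to a polynomial factor. The sum \eqref{eq:jet} has at most $2^{\eta m'}(\mathrm{e}r/\eta)^{\eta m'}$ terms, and it is evaluated polynomially many times. Up to a polynomial factor the total time is at most
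\[
4^{\eta m'}(\mathrm{e}r/\eta)^{7\eta m'}\le(r/\eta)^{20\eta m'}\le d^{\,40\eta m\log(r/\eta)}\le d^{\,400\eta\Lambda m}\le d^{\epsilon m},
\]
where the first step uses $4\mathrm{e}^7<2^{13}$ and $r/\eta\ge2$.

If $q$ is a common denominator of the coefficients of $A(\lambda)$, then at integer $\lambda$ all terms of \eqref{eq:jet} have denominators dividing $q^N$. So these sums can be accumulated in polynomial space. The interpolation steps solve rational linear systems of polynomial size.
\end{proof}

The next statement is the precise form of Theorem~\ref{thm:intro}.

\begin{cor}\label{cor:main}
Let $\Psi$ be an $m$-variable $(d,k)$-CSP with average frequency at most $r$, and let $\ell=\log(m/k)\ge2$. Then CSP-SAT, \#CSP-SAT and Max-CSP-SAT for $\Psi$ can be solved deterministically, in polynomial space and in time $|\Psi|^{O(1)}d^{O(m\sqrt{r/\ell}\,\log^3\ell)}$. The same holds for computing the value of a weighted instance.
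\end{cor}

\begin{proof}
Let $\epsilon_0=\sqrt{Cr/\ell}\,\log^3\ell$, and choose an integer power of two $\epsilon$ with $\epsilon_0\le\epsilon\le4\epsilon_0$. If $\epsilon>1$, use exhaustive search. Otherwise $r\le\ell$ and $r/\epsilon\le\sqrt{r\ell}\le\ell$. Hence $Cr\epsilon^{-2}\log^6(r/\epsilon)\le\ell$, and Theorem~\ref{thm:main} computes the value. This settles counting and decision.

For Max-CSP-SAT, let $K=d^m+1$ and replace the table entries $0$ and $1$ by $1$ and $K$. In the base-$K$ expansion of the new value, the digit of $K^i$ is the number of assignments that satisfy exactly $i$ constraints.
\end{proof}

\noindent{\bf Remark. }An unweighted instance without constraints of arity zero has size $(rm)^{O(1)}d^k$. If $r=o(\ell/\log^6\ell)$ as $\ell\to\infty$, then $k=o(m)$ and this size is $d^{o(m)}$. The entire running time is then $d^{o(m)}$, uniformly in $d$.

\section{Upper Bounds for Homomorphisms and Branching Programs}\label{sec:app}

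In this section $m$ is sufficiently large, and we abbreviate
\[
\varepsilon(r,m)=\sqrt{r/\log m}\,(\log\log m)^3.
\]
This tends to zero when $r=o(\log m/(\log\log m)^6)$. For both problems below, the same reductions combined with \cite{Gas} give $r/\sqrt{\log m}$ in place of $\varepsilon(r,m)$.

\begin{cor}
The homomorphisms from a graph with $m$ vertices and average degree at most $r$ to a graph with $d\ge2$ vertices can be counted deterministically in time $d^{O(\varepsilon(r,m)m)}$ and polynomial space.
\end{cor}

\begin{proof}
Take a variable for each vertex of the first graph and a constraint for each of its edges. The table of each constraint is the adjacency matrix of the second graph. Apply Corollary~\ref{cor:main} with $k=2$. The factor $(md)^{O(1)}$ is absorbed in the bound.
\end{proof}

A deterministic \emph{oblivious branching program} is a layered branching program in which all nodes of a layer read the same Boolean variable. Its length is the number of reading steps, and its width is the largest size of a layer.

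\begin{cor}
Fix $0<\delta<1$. Given an oblivious branching program on $m$ variables, of length at most $rm$ with $r\le\log m$ and of width at most $2^{m^{1-\delta}}$, we can count its accepted inputs deterministically in time $2^{O(\varepsilon(r,m)m)}$. The implied constant depends only on $\delta$.
\end{cor}

\begin{proof}
Cut the program after every $j=\lceil m^{1-\delta/2}\rceil$ steps. At each of the at most $rm^{\delta/2}$ cuts, introduce $\lceil m^{1-\delta}\rceil$ new Boolean variables that name a node of that layer. For each segment, a constraint states that the segment leads from the node named at its beginning to the node named at its end. The first segment must begin at the start node, and the last must end at an accepting node. The solutions are in bijection with the accepted inputs.

There are $o(m)$ new variables and each has frequency two, so the average frequency is at most $r$. The arity is at most $k=3j$. Hence $\ell=\Theta(\log m)$, and the tables can be written down in time $2^{O(j)}$. Corollary~\ref{cor:main} gives the bound.
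\end{proof}

\section{Conclusion}

The occurrences of a variable can share a single low-rank correction. This nearly squares the range of frequencies for which CSPs of arbitrary domain size are known to be solvable in time $d^{o(m)}$. Three questions remain open.

\begin{enumerate}
\item Can the factor $\log^3\ell$ be removed? A bound of $d^{O(m\sqrt{r/\ell})}$ would also cover the small frequencies for which \cite{Gas} is faster.
\item Our separators have length less than $\log(m/k)$, because their splits are the coordinates of a product. Are there much longer ones with comparable size, width and degree?
\item Can CSPs with $k\le\sqrt m$, arbitrary domain size and frequency $\log^2m$ be solved with constant savings?
\end{enumerate}

\end{document}
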